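# Computer-free lower bounds for small Ramsey numbers R(3,n) from one circulant graph

Claude

*Autonomous unpublished manuscript*

**Abstract**

Furini, Ljubić and San Segundo proved 17 lower bounds for $R(3,n)$, with $n$ between 26 and 46, using 17 circulant graphs whose independence numbers are bounded by computer. We ask how much of their theorem can be proved by hand. We obtain only a weaker statement: for the same 17 values of $n$, our bounds reach at least 86% of theirs and fall short by between 15 and 49. The proof is short and self-contained. It combines Kalbfleisch's circulant graph of order 35 with a doubling construction. The construction also gives $R(3,(t+1)k+1)\ge 2t\,(R(3,k+1)-1)+1$ for all $t,k\ge1$. The case $t=3$ is an inequality of Chung, Cleve and Dagum.

*Key words:* Ramsey numbers, Triangle-free graphs, Circulant graphs, Independence number, Constructive lower bounds.

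## 1. Introduction

Ramsey's theorem guarantees that every sufficiently large graph contains a large clique or a large independent set. The order at which this becomes unavoidable is measured by the following numbers.

**Definition 1** (Ramsey number). *For positive integers $m,n$, the number $R(m,n)$ is the least $q$ such that every graph of order $q$ has a clique of size $m$ or an independent set of size $n$.*

A constructive lower bound for $R(3,n)$ consists of a triangle-free graph and a proof that it has no independent set of size $n$. For the best graphs known on a few hundred vertices, that proof is an exhaustive search. In this article we build somewhat smaller graphs for which a counting argument suffices.

### 1.1. Basic notation, definitions and properties

All graphs are finite and simple. We write $V(G)$ and $E(G)$ for the vertex and edge sets of $G$, and $\alpha(G)$ for the largest size of an independent set. The subgraph induced by $U\subseteq V(G)$ is $G[U]$. The graph with no vertices has independence number 0.

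**Definition 2** (Circulant graph). *For $L\subseteq\{1,\dots,\lfloor q/2\rfloor\}$, the circulant graph of order $q$ with list $L$ has vertex set $\mathbb Z_q$, and $u,v$ are adjacent when $u-v\in L\cup(-L)$.*

**Observation 1.** *If $G$ is triangle-free and $\alpha(G)\le k$, then $R(3,k+1)\ge |V(G)|+1$.*

### 1.2. Related works

Bounds on small Ramsey numbers are collected in Radziszowski's survey [6]. For the range considered here, graphs found by computer appear in Wu, Su, Luo and Xu [7] and in Jiang, Liang, Teng and Xu [3], among others. Furini, Ljubić and San Segundo [2, Theorem 2] improved 17 bounds by integer programming. Their circulant graphs have orders from 160 to 361 and are checked by an exact maximum clique algorithm.

A second line of work builds larger Ramsey graphs from smaller ones. Zhu, Xu and Radziszowski [8] review and extend the additive constructions. The work closest to ours is that of Chung, Cleve and Dagum [1], who proved

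$$R(3,4k+1)\ge 6R(3,k+1)-5. \tag{1}$$

We take from them the idea of joining copies of a triangle-free graph in two ways: along the edges of the graph, or by matching copies of the same vertex. We choose between the two by a linear order on the copies. Linear orders have been used before to exclude cliques, for instance by Kostochka, Pudlák and Rödl [5].

The circulant graph of order 35 in Section 3, and the bound $R(3,9)\ge36$ that it gives, are due to Kalbfleisch [4]. We include a proof of its properties so that our bounds depend on no outside computation.

### 1.3. Contribution of the paper

Our aim was a simpler proof of Theorem 2 of [2] at full strength. **We do not achieve this: none of its 17 inequalities is recovered, and we claim no new record.** We prove the following weaker result, without a computer and without relying on any earlier theorem.

**Theorem 1.** *Let $(f_0,f_1,\dots,f_7)=(0,2,5,8,13,16,21,26)$. For all integers $t\ge1$ and $0\le r\le7$,*

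$$R(3,\,8t+r+9)\ \ge\ 70t+2f_r+1. \tag{2}$$

*In particular,*

$$\begin{array}{llll}
R(3,26)\ge145, & R(3,28)\ge157, & R(3,30)\ge173, & R(3,31)\ge183,\\
R(3,33)\ge211, & R(3,34)\ge215, & R(3,35)\ge221, & R(3,36)\ge227,\\
R(3,37)\ge237, & R(3,38)\ge243, & R(3,39)\ge253, & R(3,40)\ge263,\\
R(3,41)\ge281, & R(3,42)\ge285, & R(3,43)\ge291, & R(3,44)\ge297,\\
R(3,46)\ge313. &&&
\end{array}$$

The proof is given in Section 4.1.

The construction also extends (1) to an infinite family of inequalities (Corollary 1). We have not seen this family stated elsewhere, but it is elementary and we make no claim of priority.

Section 2 presents the doubling construction, and Section 3 the circulant graph to which we apply it. In Section 4 we prove Theorem 1 and compare it with [2]. Section 5 contains concluding remarks.

## 2. A doubling construction for triangle-free graphs

Let $G$ be a graph and let $V_1,\dots,V_t$ be subsets of $V(G)$, not necessarily distinct. The graph $H=H(G;V_1,\dots,V_t)$ has two vertices $u_i^+$ and $u_i^-$ for each index $i$ and each $u\in V_i$. Its edges are the following pairs, whenever both endpoints exist:

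$$u_i^+v_i^+\ \text{ and }\ u_i^-v_i^- \qquad\text{for } uv\in E(G), \tag{3a}$$

$$u_i^+v_j^- \qquad\text{for } uv\in E(G) \text{ and } i\ge j, \tag{3b}$$

$$u_i^+u_j^- \qquad\text{for } i<j. \tag{3c}$$

**Proposition 1.** *If $G$ is triangle-free, then $H$ is a triangle-free graph of order $2\sum_i|V_i|$, and*

$$\alpha(H)\le\alpha(G)+\sum_{i=1}^t\alpha(G[V_i]).$$

*Proof.* A triangle using only edges (3a) and (3b) would give a triangle of $G$ on forgetting signs and indices. Hence any triangle contains an edge $u_i^+u_j^-$ with $i<j$. Its third vertex has the same sign as one of these two, and is joined to that one by an edge (3a). It is therefore $v_i^+$ or $v_j^-$ for some $v\ne u$. Since $i<j$ and $v\neq u$, neither $v_i^+u_j^-$ nor $u_i^+v_j^-$ is an edge. So $H$ is triangle-free.

Let $I$ be an independent set of $H$, and put

$$P_i=\{u\in V_i:u_i^+\in I\},\qquad M_i=\{u\in V_i:u_i^-\in I\}.$$

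By (3a), and by (3b) with $i=j$, the set $P_i\cup M_i$ is independent in $G[V_i]$. By (3c), the sets $P_i\cap M_i$ are pairwise disjoint. Their union is independent in $G$: if $u\in P_i\cap M_i$ and $v\in P_j\cap M_j$ were adjacent, say with $i\ge j$, then $I$ would contain the edge $u_i^+v_j^-$. Therefore

$$|I|=\sum_i|P_i\cup M_i|+\sum_i|P_i\cap M_i|\le\sum_i\alpha(G[V_i])+\alpha(G).\qquad\square$$

**Corollary 1.** *For all integers $t,k\ge1$,*

$$R(3,(t+1)k+1)\ge 2t\,\bigl(R(3,k+1)-1\bigr)+1.$$

*Proof.* Take a triangle-free graph $G$ of order $R(3,k+1)-1$ with $\alpha(G)\le k$. Apply Proposition 1 with $V_1=\dots=V_t=V(G)$, and then Observation 1. $\square$

## 3. The circulant graph of order 35

Let $K$ be the circulant graph of order 35 with list $\{1,7,11,16\}$.

### 3.1. Triangles and independent sets

The isomorphism $\mathbb Z_{35}\to\mathbb Z_5\times\mathbb Z_7$ given by reduction sends $1,16,11,7$ to $(1,1),(1,2),(1,4),(2,0)$. Put $Q=\{1,2,4\}\subset\mathbb Z_7$. In these coordinates the edges of $K$ are

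$$(i,x)\sim(i+1,y)\quad\text{if } y-x\in Q,\qquad\qquad (i,x)\sim(i+2,x).$$

For $x\neq y$, exactly one of $x-y$ and $y-x$ lies in $Q$. Translations are automorphisms of $K$. So are the maps $(i,x)\mapsto(i,ax)$ with $a\in Q$, because $Q$ is a multiplicative group. Thus, whenever $x-y\in Q$, there is an automorphism that preserves first coordinates and takes the second coordinates $y,x$ to $0,1$.

**Proposition 2** ([4]). *The graph $K$ is triangle-free and $\alpha(K)\le8$.*

*Proof.* The vertices of a triangle would have distinct first coordinates, at cyclic distances $1,1,2$ or $2,2,1$. In the first case the vertices are $(i,x),(i+1,y),(i+2,x)$, and both $y-x$ and $x-y$ lie in $Q$. In the second case all second coordinates agree, and $0\in Q$. Both are impossible.

Suppose that $I$ is independent and $|I|\ge9$. Call $\mathbb Z_5\times\{x\}$ *row $x$*. Each row induces a 5-cycle and so contains at most two vertices of $I$. If it contains two, they are $(i,x)$ and $(i+1,x)$ for some $i$, and we call the row *full of type $i$*. As there are seven rows, at least two are full. Two full rows $x,y$ have different types, since one of $x-y$ and $y-x$ lies in $Q$.

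*Case 1: two full rows have consecutive types.* After a translation, row $x$ has type 4 and row $y$ has type 0. Since $(4,x)\not\sim(0,y)$, we have $x-y\in Q$, and we may assume $y=0$, $x=1$. Then $I$ contains

$$(4,1),\ (0,1),\ (0,0),\ (1,0).$$

Deleting these four vertices and their neighbors leaves nine vertices. They are covered by the 5-cycle

$$(0,4)\sim(1,6)\sim(2,3)\sim(3,5)\sim(4,2)\sim(0,4)$$

and the two edges $(2,5)\sim(3,2)$ and $(2,6)\sim(3,3)$. Hence $|I|\le4+2+1+1=8$, a contradiction.

*Case 2: no two full rows have consecutive types.* Any three distinct elements of $\mathbb Z_5$ include two consecutive ones. So exactly two rows are full, and $I$ meets every row. After a translation, row $x$ has type 1 and row $y$ has type 3. Since $(2,x)\not\sim(3,y)$, we may again assume $y=0$, $x=1$. Then $I$ contains

$$(1,1),\ (2,1),\ (3,0),\ (4,0).$$

In rows 2, 4 and 6, the only vertices adjacent to none of these four are $(1,2)$, $(2,4)$, $(3,4)$ and $(4,6)$. Thus $I$ contains $(1,2)$, $(4,6)$, and one of $(2,4)$ and $(3,4)$. But $(1,2)\sim(2,4)$ and $(3,4)\sim(4,6)$, a contradiction. $\square$

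### 3.2. Induced subgraphs

**Proposition 3.** *For $0\le r\le7$ there is a set $U_r\subseteq V(K)$ with $|U_r|=f_r$ and $\alpha(K[U_r])\le r$.*

*Proof.* We return to the labels in $\mathbb Z_{35}$ and put $U_8=V(K)$. For $r=8,7,\dots,1$, obtain $U_{r-1}$ from $U_r$ by deleting the vertex $w_r$ of Table 1 and its neighbors. Any independent subset of $U_{r-1}$ remains independent when $w_r$ is added. Each step therefore lowers the independence number by at least one, and the claim follows from Proposition 2. $\square$

| $r$ | size of $U_r$ | $w_r$ | neighbors of $w_r$ in $U_r$ |
|---|---|---|---|
| 8 | 35 | 0 | 1, 7, 11, 16, 19, 24, 28, 34 |
| 7 | 26 | 8 | 9, 15, 27, 32 |
| 6 | 21 | 12 | 5, 13, 23, 31 |
| 5 | 16 | 4 | 3, 20 |
| 4 | 13 | 2 | 18, 21, 26, 30 |
| 3 | 8 | 10 | 17, 29 |
| 2 | 5 | 6 | 22, 25 |
| 1 | 2 | 14 | 33 |

Table 1: The deletions defining $U_7,\dots,U_0$.

## 4. The resulting lower bounds

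### 4.1. Proof of Theorem 1

*Proof.* Apply Proposition 1 to $G=K$ and the $t+1$ sets

$$V_1=\dots=V_t=V(K),\qquad V_{t+1}=U_r.$$

By Propositions 2 and 3, the resulting graph is triangle-free, has order $70t+2f_r$, and has independence number at most $8+8t+r$. Observation 1 gives (2). The 17 listed inequalities are the cases shown in Table 2. $\square$

### 4.2. Comparison with the computed bounds

| $n$ | $t$ | $r$ | Theorem 1 | Theorem 2 of [2] | shortfall |
|---|---|---|---|---|---|
| 26 | 2 | 1 | 145 | 161 | 16 |
| 28 | 2 | 3 | 157 | 179 | 22 |
| 30 | 2 | 5 | 173 | 197 | 24 |
| 31 | 2 | 6 | 183 | 208 | 25 |
| 33 | 3 | 0 | 211 | 226 | 15 |
| 34 | 3 | 1 | 215 | 233 | 18 |
| 35 | 3 | 2 | 221 | 244 | 23 |
| 36 | 3 | 3 | 227 | 255 | 28 |
| 37 | 3 | 4 | 237 | 265 | 28 |
| 38 | 3 | 5 | 243 | 275 | 32 |
| 39 | 3 | 6 | 253 | 286 | 33 |
| 40 | 3 | 7 | 263 | 297 | 34 |
| 41 | 4 | 0 | 281 | 311 | 30 |
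| 42 | 4 | 1 | 285 | 320 | 35 |
| 43 | 4 | 2 | 291 | 333 | 42 |
| 44 | 4 | 3 | 297 | 339 | 42 |
| 46 | 4 | 5 | 313 | 362 | 49 |

Table 2: Lower bounds for $R(3,n)$ proved here and in [2].

Two natural ways of reducing the shortfall are ruled out.

First, the bound on the independence number in Section 4.1 is exact. The set $W=\{w_1,\dots,w_8\}$ is independent in $K$ and meets $U_r$ in $r$ vertices. Take the vertices $w_i^+$ for all $i$ and all $w\in W\cap V_i$, together with the vertices $w_1^-$ for all $w\in W$, where the subscripts now index the copies as in Section 2. They form an independent set of size $8t+r+8$.

Second, to deduce $R(3,33)\ge226$ or $R(3,41)\ge311$ from $R(3,9)=36$ through Corollary 1, one would need a larger factor than $2t$ for $t=3$ or $t=4$. No larger integer factor is valid for all $k$. At $k=1$ it would give $R(3,5)\ge15$ or $R(3,6)\ge19$, whereas $R(3,5)=14$ and $R(3,6)=18$ (see [6]).

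## 5. Conclusions

One circulant graph of order 35 and the identity $|P|+|M|=|P\cup M|+|P\cap M|$ give at least 86% of each of the 17 bounds in [2], with every step checkable by hand. Reaching the full values requires different graphs, since the independence numbers of ours are determined exactly. We do not know a proof of any of the 17 full bounds that avoids a computer search.
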